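\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Pbar}{\overline{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}

\begin{document}

\title{Lossy Source-Channel Secrecy with Causal Disclosure: A Larger Inner Bound, the Degraded Region, and No General Formula with Bounded Auxiliaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite memoryless source is sent over a finite memoryless wiretap channel, and past source symbols are disclosed to the eavesdropper. Both receivers are judged by average distortion. An inner bound based on sequential binning is shown to contain the superposition hybrid coding region of Song, Cuff and Poor, and to be strictly larger in their binary example for a range of source biases. A matching converse gives the entire lossy region for degraded channels, reversely degraded channels, and products of the two. For general channels, no finite-letter formula describes the region if the number of letters and the auxiliary alphabets are bounded independently of the distortion measure. This holds already for one fixed source and one fixed channel, with the same distortion measure at both receivers.
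\end{abstract}

\section{Introduction}
Wyner \cite{wyner} and Csisz\'ar and K\"orner \cite{ck} showed how channel noise can take the place of the secret key in Shannon's cipher \cite{shannon}. Their criterion was equivocation, for which the optimal trade-off has a single-letter form on every discrete memoryless wiretap channel.

A criterion closer to applications, due to Yamamoto \cite{yamamoto}, is the distortion of the eavesdropper's best estimate. Schieler and Cuff \cite{sc} solved the noiseless cipher under this criterion when the past of the source is disclosed to the eavesdropper, and recovered equivocation as the case of logarithmic loss.

Less is known for noisy channels. Schieler, Song, Cuff and Poor \cite{sscp} gave inner and outer bounds for lossless transmission. Song, Cuff and Poor \cite{scp} treated lossy transmission by hybrid coding \cite{hybrid}. Their superposition scheme, Scheme II, contains their basic scheme and the separate scheme of \cite{sscp}, and it is the best published lossy inner bound that we know. Their outer bound does not involve the eavesdropper's channel.

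In this work we enlarge the region of Scheme II (Theorem \ref{inner}) and prove that the new region is optimal, for all sources and distortion measures, on products of a degraded and a reversely degraded channel (Theorem \ref{deg}). We then show that no formula with bounded auxiliary alphabets gives the lossy region of every channel (Theorem \ref{nof}).

Several tools come from earlier work. The achievability proof uses the output statistics of random binning \cite{osrb}, with bins that accumulate the past as in streaming Slepian--Wolf coding \cite{dcs}. Its secrecy rate has the form of the key rate in \cite{bunin}. The degraded converse adapts that of \cite{sc}. K\"orner \cite{korner} discussed what should count as a single-letter formula. Agarwal \cite{agarwal} excluded a class of such formulas for Markov channels using undecidability, and o-minimal structures were applied to capacity expressions in \cite{mimo}.

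\section{Preliminaries}
\subsection{Notation}
Alphabets are finite, information is measured in bits, $h$ is the binary entropy function, and $[x]^+=\max\{x,0\}$. For a function $g$ on $\mathbb{R}_+^{\mathcal S}$ that is homogeneous of degree one, put
$$g(S|W)=\sum_w g\big(P_{SW}(\cdot,w)\big).$$
A distortion measure $d:\mathcal S\times\mathcal A\to[0,\infty)$ has the \emph{risk} $r(v)=\min_a\sum_s v(s)d(s,a)$. Thus $r(S|W)$ is the least expected distortion of an estimate of $S$ from $W$. It does not increase when more is observed.

\subsection{Total Variation and Random Binning}
If $P_{SW}$ changes by $\epsilon$ in total variation, then $r(S|W)$ changes by at most $\epsilon\max d$. Our total variation estimates come from the following result.

\begin{lem}[{\cite[Theorem 1]{osrb}}]\label{bin}
Let $(T_1^n,\dots,T_m^n,E^n)$ be i.i.d.\ copies of $(T_1,\dots,T_m,E)$. Let $F_j$ be the index of $T_j^n$ in a uniform random binning of rate $R_j$, with independent binnings for different $j$. Suppose that $\sum_{j\in\mathcal J}R_j<H(T_{\mathcal J}|E)$ for every nonempty $\mathcal J$. Then the expected total variation distance between the law of $(F_1,\dots,F_m,E^n)$ and $\mathrm{Unif}\times P_{E^n}$ tends to zero.
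\end{lem}

\subsection{Finite-Letter Formulas}
\begin{defn}\label{fl}
A subset of $\mathbb R^k$ has a \emph{finite-letter formula} if it is described by a finite expression built from real variables and constants, arithmetic, logarithms, comparisons, Boolean connectives, and quantifiers over real variables.
\end{defn}

A distribution on a fixed finite set is a finite list of real variables. The definition therefore allows any fixed number of source and channel letters, any fixed number of auxiliary variables on bounded alphabets, Markov conditions, information measures, expectations, nested maxima and minima, closures and convex hulls. It does not allow auxiliary variables on unbounded alphabets, such as those in \cite{li}.

\begin{lem}[Wilkie \cite{wilkie}]\label{omin}
The real field with exponentiation is o-minimal. That is, a subset of $\mathbb R$ with a formula as in Definition \ref{fl} is a finite union of points and intervals.
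\end{lem}

\section{Problem Setup and Previous Work}
\subsection{Problem Setup}
The source $S^n$ is i.i.d.\ with law $P_S$. A code is a stochastic map from $S^n$ to the input $X^n$ of a memoryless channel $P_{YZ|X}$. The legitimate receiver estimates $S_t$ from $Y^n$, and the eavesdropper estimates it from $(Z^n,S^{t-1})$. Their distortion measures are $d_b$ and $d_e$, with risks $r_b$ and $r_e$. The model of \cite{scp} is the case $d_b=d_e=d$. With optimal estimators, a code yields
$$\Delta_b=\frac1n\sum_{t=1}^n r_b(S_t|Y^n),\qquad \Delta_e=\frac1n\sum_{t=1}^n r_e(S_t|Z^nS^{t-1}).$$

\begin{defn}
The pair $(D_b,D_e)$ is achievable if some sequence of codes has $\limsup_n\Delta_b\le D_b$ and $\liminf_n\Delta_e\ge D_e$.
\end{defn}

Running codes independently on consecutive segments averages both distortions, because the other segments are independent of the current one. Hence the achievable region is convex and contains the pair $(\Delta_b,\Delta_e)$ of every code. A diagonal argument shows that it is closed. It follows that we may use a random variable that is independent of the source and known to all three parties, since this only forms a convex combination of codes.

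\subsection{Previous Result}
\begin{thm}[{Scheme II, \cite[Theorem 3]{scp}}]\label{old}
Let $d_b=d_e$ have risk $r$. Fix $P_SP_{V|S}P_{X|SV}P_{YZ|X}$ and a function $U$ of $V$. Put $r_s=\min\{I(V;Y|U),\,I(V;Y)-I(S;U)\}$ and, with $0/0=0$,
$$\alpha=\min\left\{\frac{[r_s-I(V;Z|U)]^+}{I(S;V|UZ)},1\right\},\qquad
\beta=\min\left\{\frac{[I(U;Y)-I(U;Z)]^+}{I(S;U|Z)},\alpha\right\}.$$
Then $(D_b,D_e)$ is achievable if $I(V;S)<I(V;Y)$, $D_b\ge r(S|VY)$, and
\begin{equation}\label{oldde}
D_e\le\beta\, r(S|Z)+(\alpha-\beta)\,r(S|UZ)+(1-\alpha)\,r(S|VZ).
\end{equation}
\end{thm}

We have absorbed $U$ into $V$, since an eavesdropper who has decoded the outer codeword also knows the inner one.\footnote{In \cite{scp}, $U$ is a random function of $V$, the input may depend on both, and the last estimator is written as a function of $(V,Z)$ only. It must be allowed to see $U$. Indeed, take independent uniform bits with $S=(S_1,S_2)$, $U=(U_0,U_1)$, $V=(S_1,V_1)$ and $Y=X=(U_0,\,U_1\oplus V_1,\,S_2\oplus U_1\oplus V_1)$. Let $Z$ be the first and third bits of $X$, and let $d(s,a)=\one\{s\ne a\}$. Withholding $U$ would give $(D_b,D_e)=(0,5/8)$. But $D_b=0$ forces $\Delta_e\le H(S^n|Z^n)/2n\le1/2+o(1)$.}

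\section{Main Results}
We first describe the new scheme, prove its inner bound, and compare it with Scheme II. We then give the converse for degraded channels. The last two subsections treat general channels.

\subsection{Scheme III -- Hybrid Coding with Sequential Binning}
In Scheme II, the layer $U$ is the part of the code that is given up to the eavesdropper first. If $I(S;U)>I(U;Y)$, the excess is subtracted from the secrecy rate through $r_s$. We avoid this loss by coding over many blocks and binning the inner layer of each block together with the outer layers of the preceding blocks. While the eavesdropper attacks one block, her uncertainty about the next inner layer then helps to protect the current outer layer.

\begin{thm}\label{inner}
Fix $P_SP_{V|S}P_{X|SV}P_{YZ|X}$, a function $U$ of $V$, and a function $Q$ of $U$. Put
$$R_s=\min\{I(V;Y|Q),\,I(V;Y)-I(S;Q)\}-I(V;Z|Q).$$
Then $(D_b,D_e)$ is achievable if
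\begin{align}
I(V;S)&<I(V;Y),\label{c1}\\
I(S;V|UZ)&\le[R_s]^+,\label{c2}\\
D_b\ge r_b(S|VY),\quad D_e&\le r_e(S|UZ).\label{c3}
\end{align}
\end{thm}

Every quantity here is a linear combination of averages of continuous functions of $P_{SX|A}$, with $A\in\{\varnothing,Q,U,V\}$. Apply the support lemma \cite[Appendix C]{egk} to $Q$, then to $U$ given $Q$, and then to $V$ given $U$. This bounds the three alphabets in terms of $|\mathcal S||\mathcal X|$ alone. The same argument applies to Theorem \ref{old}.

\subsection{Proof of Scheme III}
It suffices to treat two cases:
$$\text{(A)}\ \ I(S;V|UZ)=0,\qquad\qquad \text{(B)}\ \ 0<I(S;V|UZ)<R_s.$$
Indeed, suppose that $I(S;V|UZ)=R_s>0$. Append an independent $\mathrm{Bern}(\tau)$ flag to $U$ and $V$, and replace $U$ by $V$ when the flag is $1$. This multiplies the left side of \eqref{c2} by $1-\tau$ and leaves $R_s$, \eqref{c1} and $r_b(S|VY)$ unchanged. Then let $\tau\to0$.

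Put $\rho=\min\{H(Q|Y),H(Q|S)\}$, so that $R_s=H(V|QZ)-H(V|Y)+\rho$. For small $\epsilon>0$, let
$$R_0=[\rho-\epsilon]^+,\qquad R=H(V|Y)-R_0+\epsilon.$$
Then $R_0=0$ or $R_0<H(Q|S)$. Moreover, using \eqref{c1},
\begin{equation}\label{rates}
R\ge H(V|QY)+\epsilon,\qquad R+R_0=H(V|Y)+\epsilon<H(V|S).
\end{equation}
Since $R\le H(V|QZ)-R_s+2\epsilon$, in case (B) we also have
\begin{equation}\label{sec}
R<H(V|QZ)-I(S;V|UZ)=H(V|USZ)+H(U|QZ).
\end{equation}

\textbf{Codebook generation:} Use $B$ blocks of length $n$, written $\mathbf S_b,\mathbf V_b$, and so on. Using independent uniform random binnings, let
\begin{itemize}
\item $F_b$ be a bin index of $(\mathbf V_1,\dots,\mathbf V_b,\mathbf U_{b+1})$ of rate $R$, where $\mathbf U_{B+1}$ is a constant;
\item $F_b'$ be a bin index of $\mathbf Q_b$ of rate $R_0$, omitted if $R_0=0$.
\end{itemize}
Let $F$ collect all these indices. Under the idealized distribution $\Pbar$, the $nB$ tuples $(S,V,X,Y,Z)$ are i.i.d.\ and $F$ is computed from them. In the actual system, $F$ is uniform, independent of the source, and known to all parties.

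\textbf{Encoder:} Draw $\mathbf V_1^B$ from its $\Pbar$-conditional law given $(\mathbf S_1^B,F)$, arbitrarily where this law is undefined. Generate the channel input symbol by symbol from $P_{X|SV}$.

\textbf{Decoder:} Find the unique $\mathbf v_1^B$ that agrees with $F$ and has each $\mathbf v_b$ jointly typical with $\mathbf Y_b$. Apply the estimator attaining $r_b(S|VY)$ to each symbol.

\textbf{Analysis:} We fix $B$ and let $n\to\infty$. In each use of Lemma \ref{bin}, one letter consists of the $i$th symbols of all $B$ blocks.

\subsubsection{Approximation by the idealized distribution}
Take a nonempty collection of indices. Let $b$ be the largest $j$ for which it contains $F_j$, with $b=0$ if there is none. Let $c$ be the number of its indices $F'_j$ with $j>b$. Its total rate is at most $b(R+R_0)+cR_0$. The binned variables determine $V_1,\dots,V_b$ and $c$ later variables $Q_j$. Their entropy given the source is thus at least $bH(V|S)+cH(Q|S)$, which is strictly larger.

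By Lemma \ref{bin}, $F$ is asymptotically uniform and independent of the source under $\Pbar$. The actual and idealized systems have the same conditional law given $(\mathbf S_1^B,F)$. Their expected total variation distance therefore vanishes, and we may work under $\Pbar$.

\subsubsection{Distortion at the legitimate receiver}
The true sequences are jointly typical with probability tending to one. For a small enough typicality parameter, each block has at most $2^{n(H(V|Y)+\epsilon/2)}$ candidates, of which at most $2^{n(H(V|QY)+\epsilon/2)}$ have the correct $Q$-sequence.

A candidate that first errs in block $b$ matches $F_b,\dots,F_B$ with probability $2^{-nR(B-b+1)}$. Each wrong $Q$-sequence contributes an independent factor $2^{-nR_0}$. By \eqref{rates}, the expected number of wrong candidates that agree with $F$ is at most
$$\sum_{b=1}^B\Big[2^{-nR}\Big(2^{n(H(V|QY)+\epsilon/2)}+2^{n(H(V|Y)+\epsilon/2-R_0)}\Big)\Big]^{B-b+1}
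\le\sum_{b=1}^B\big(2\cdot2^{-n\epsilon/2}\big)^{B-b+1}\to0.$$
Hence the distortion is at most $r_b(S|VY)+o(1)$.

\subsubsection{Distortion at the eavesdropper}
In case (A), reveal $\mathbf V_1^B$, which determines $F$. The eavesdropper's risk for each symbol is then $r_e(S|VZ)=r_e(S|UZ)$.

In case (B), \eqref{sec} gives $R<H(V|QZ)$. Choose $b_0$, independently of $B$, with $b_0H(V|QZ)>(b_0+1)R$. Fix $b\le B-b_0$ and set
$$E_0=(Q_1^B,Z_1^B,S_1^{b-1},V_1^{b-1},U_b),\qquad E=(E_0,S_b),\qquad T_j=(V_1^j,U_{j+1}),$$
where subscripts refer to blocks. For $b\le j<B$, \eqref{sec} gives
$$H(T_j|E)=H(V|USZ)+(j-b)H(V|QZ)+H(U|QZ)>(j-b+1)R.$$
Also $H(T_B|E)\ge(B-b)H(V|QZ)>(B-b+1)R$. A subset of $\{b,\dots,B\}$ with largest element $j$ has at most $j-b+1$ elements. Lemma \ref{bin} therefore shows that $(F_b,\dots,F_B)$ is asymptotically independent of $E^n$.

All the other indices are functions of $E_0^n$. At position $i$ of block $b$, the eavesdropper's observation is thus a function of $E_0^n$, the first $i-1$ symbols of $\mathbf S_b$, and $(F_b,\dots,F_B)$. Dropping the last item changes her risk by $o(1)$. What remains is the current pair $(U,Z)$ and variables independent of the current tuple. Her risk is therefore at least $r_e(S|UZ)-o(1)$.

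We have used finitely many error terms with vanishing expectations, so some choice of binnings makes all of them vanish. Hence $\big(r_b(S|VY),\,(1-b_0/B)\,r_e(S|UZ)\big)$ is achievable. Let $B\to\infty$. \qed

\subsection{Scheme Comparison}
\begin{cor}\label{contain}
The region of Theorem \ref{inner} contains that of Theorem \ref{old}.
\end{cor}
\begin{proof}
Let $T$ be independent of everything else and equal to $0,1,2$ with probabilities $\beta,\alpha-\beta,1-\alpha$. Put $V'=(T,V)$, and let $U'$ be $T$, $(T,U)$ or $(T,V)$ in the three cases. Then $r(S|U'Z)$ is the right side of \eqref{oldde}, and
\begin{equation}\label{spend}
I(S;V'|U'Z)=\beta I(S;U|Z)+\alpha I(S;V|UZ).
\end{equation}
Only \eqref{c2} needs checking for $(U',V')$. If $\alpha=0$, then \eqref{spend} is zero. If $\alpha>0=\beta$, take $Q=U$, so that $R_s=r_s-I(V;Z|U)$. If $\beta>0$, both numerators in Theorem \ref{old} are positive. A constant $Q$ then gives
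$$R_s=I(V;Y)-I(V;Z)\ge[I(U;Y)-I(U;Z)]+[r_s-I(V;Z|U)],$$
which is at least \eqref{spend}.
\end{proof}
Section \ref{ex} shows that the inclusion can be strict, even after taking closures.

\subsection{The Optimal Region for Degraded Channels}
\begin{thm}\label{deg}
Let the channel be a product $P_{Y_1Z_1|X_1}P_{Y_2Z_2|X_2}$ in which $Z_1$ is a stochastically degraded version of $Y_1$ and $Y_2$ is a stochastically degraded version of $Z_2$. Either factor may be trivial. Let $C_2$ be the capacity of $P_{Y_2|X_2}$. Then $(D_b,D_e)$ is achievable if and only if
\begin{align}
I(S;V)&\le I(X_1;Y_1)+C_2,\label{d1}\\
I(S;V|U)&\le I(X_1;Y_1)-I(X_1;Z_1),\label{d2}\\
D_b\ge r_b(S|V),\quad D_e&\le r_e(S|U)\nonumber
\end{align}
for some $P_{X_1}$, some $P_{V|S}$ and some function $U$ of $V$. One may take $|\mathcal U|\le|\mathcal S|+3$ and $|\mathcal V|\le(|\mathcal S|+3)(|\mathcal S|+1)$.
\end{thm}
\begin{proof}
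\emph{Achievability.} Let $X_2$ achieve $C_2$, and let $X_1$, $X_2$ and $(S,V)$ be independent. Apply Theorem \ref{inner} with the layers $X_2$, $(U,X_2)$ and $(V,X_1,X_2)$. Then \eqref{c2} becomes \eqref{d2}, and \eqref{c1} becomes the strict form of \eqref{d1}. If the two sides of \eqref{d1} are equal and positive, erase $(U,V)$ with a small probability and pass to the limit. If both are zero, a constant input suffices.

\emph{Converse.} Only the marginal channels matter, so assume that both degradations are physical. The eavesdropper can simulate $\tilde Z=(Z_1,Y_2)$ from $Z$, so replacing $Z$ by $\tilde Z$ does not lower her risk. Let $T$ be uniform on $\{1,\dots,n\}$ and independent of everything else, and put
$$S=S_T,\qquad U=(T,\tilde Z^n,S^{T-1}),\qquad V=(U,Y_1^n).$$
Then $\Delta_b\ge r_b(S|V)$ and $\Delta_e\le r_e(S|U)$. Since the source is i.i.d., the chain rule gives
\begin{align*}
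nI(S;V)&=I(S^n;Y_1^nY_2^n)\le\sum_tI(X_{1t};Y_{1t})+nC_2,\\
nI(S;V|U)&=I(S^n;Y_1^n|\tilde Z^n)\le H(Y_1^n|Z_1^n)-H(Y_1^n|X_1^nZ_1^n)\le\sum_tI(X_{1t};Y_{1t}|Z_{1t}).
\end{align*}
Both $I(X_1;Y_1)$ and $I(X_1;Y_1|Z_1)=I(X_1;Y_1)-I(X_1;Z_1)$ are concave in $P_{X_1}$. So \eqref{d1} and \eqref{d2} hold for the time-averaged input law.

The support lemma reduces $U$ while preserving $P_S$, $H(S|U)$, $H(S|V)$ and the two risks. Given each $u$, it then reduces $V$ while preserving $P_{S|U=u}$, the conditional entropy and $r_b$. This yields the stated cardinalities. By compactness the stated region is closed, so it contains every achievable pair.
\end{proof}

The optimal choice above makes $X$ independent of $S$. On these channels, the symbol-by-symbol dependence of the input on the source that characterizes hybrid coding is not needed.

\subsection{General Channels}
\begin{thm}\label{nof}
There is a channel with $|\mathcal X|=6$, $|\mathcal Y|=14$ and $|\mathcal Z|=4$ for which the following holds. Let the source be uniform on $6$ symbols, and let both receivers use the same distortion measure $d$, with $34$ reconstruction symbols. Then the set
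$$\{(d,D_b,D_e):\ (D_b,D_e)\text{ is achievable under }d\}$$
has no finite-letter formula in the sense of Definition \ref{fl}.
\end{thm}

In particular, Schemes II and III are not optimal in general, and neither are their $k$-letter extensions for any fixed $k$.

The proof uses distortion measures that depend on a parameter $\theta$. For $\theta=2^k$, a $k$-fold repetition code gives the legitimate receiver an advantage. For $\theta=2^{k+1/4}$, no code of any length does. By Lemma \ref{omin}, a formula cannot alternate in this way infinitely often. The converse half rests on the following outer bound, which holds for every channel. Its proof is the usual tensorization argument for the less noisy order; see \cite{pw}.

\begin{lem}\label{tens}
Let $g$ be homogeneous of degree one, and suppose that $g(S|Z)\le g(S|Y)$ for every $P_{SX}$, where $S-X-(Y,Z)$. Then $g(S|Z^nW)\le g(S|Y^nW)$ whenever $(S,W)-X^n-(Y^n,Z^n)$.
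\end{lem}
\begin{proof}
Given any value of $(W,Y^{j-1},Z_{j+1}^n)$, the chain $S-X_j-(Y_j,Z_j)$ holds with transition law $P_{YZ|X}$. Hence $g(S|WY^{j-1}Z_j^n)\le g(S|WY^jZ_{j+1}^n)$. Combine these inequalities for $j=1,\dots,n$.
\end{proof}

\subsection{Proof of Theorem \ref{nof}}
We first build a ternary example with two distortion measures, and then merge the two measures into one.

\subsubsection{A ternary channel}
Let $\delta=2^{-35}$ and $(\lambda_1,\lambda_2,\lambda_3)=(\frac12,2,1)$. On input $x\in\{1,2,3\}$, the eavesdropper receives an erasure with probability $\delta$ and $x$ otherwise. The legitimate receiver obtains
\begin{itemize}
\item each of the two $2$-element subsets that contain $x$, with probability $\frac14$ each;
\item an erasure, with probability $\delta\lambda_x$;
\item the symbol $x$, with probability $\frac12-\delta\lambda_x$.
\end{itemize}
For $v\in\mathbb R_+^3$, let $G(v)=(v(1)v(2)v(3))^{1/3}$. With $\kappa=2^{-11}$ and $\omega=2\pi/\ln2$, define
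\begin{equation}\label{gdef}
g(v)=3G(v)\Big[1-\kappa+\kappa\cos\Big(\omega\ln\frac{v(1)}{v(2)}\Big)\Big],
\end{equation}
and $g(v)=0$ if a coordinate vanishes. This function is continuous and homogeneous, and $0\le g\le3G$. It is unchanged when the coordinates are multiplied by $\frac12,2,1$ in any order.

\begin{lem}\label{conc}
The functions $g-2G$ and $4G-g$ are concave. Hence $g$ is concave, superadditive and nondecreasing in each coordinate.
\end{lem}
\begin{proof}
Let $a\in\mathbb C^3$ have sum one. At a positive $v$, the second derivative of $v^a=\prod_sv(s)^{a_s}$ in the direction $(v(s)\xi_s)_s$ is
$$v^a\Big[\Big(\sum_sa_s\xi_s\Big)^2-\sum_sa_s\xi_s^2\Big].$$
Adding a constant to $\xi$ does not change this, so assume $\sum_s\xi_s=0$ and put $\sigma^2=\frac13\sum_s\xi_s^2$. For $G$ the second derivative is $-G\sigma^2$. For $a=(\frac13+i\omega,\frac13-i\omega,\frac13)$ its modulus is at most
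$$G\big[\omega^2(\xi_1-\xi_2)^2+\sigma^2+\omega|\xi_1^2-\xi_2^2|\big]\le(6\omega^2+1+3\omega)G\sigma^2\le522\,G\sigma^2.$$
Now $g-3G=3\kappa(\operatorname{Re}v^a-G)$ and $3\kappa\cdot523<1$. So the second derivative of $g-3G$ has modulus at most $G\sigma^2$. This proves the first claim in the open orthant, and continuity extends it to the boundary. A concave homogeneous function is superadditive, and a nonnegative superadditive function is nondecreasing.
\end{proof}

\begin{lem}\label{key}
On this channel, the hypothesis of Lemma \ref{tens} holds for the function $g$ in \eqref{gdef}. It also holds for the Hamming risk $\mu(v)=\min\{v(0),v(1)\}$ of a binary variable.
\end{lem}
\begin{proof}
We start with $\mu$. Let $m(x)=P_{SX}(0,x)-P_{SX}(1,x)$ and $c=|\sum_xm(x)|$. The claim is that $\|mP_{Y|X}\|_1\le\delta c+(1-\delta)\|m\|_1$. Split $m$ into a part of one sign with norm $c$ and a part of total mass zero with norm $\|m\|_1-c$. Any two rows of $P_{Y|X}$ share mass at least $\frac14$, so the channel shrinks the norm of the second part by a factor $\frac34$ or better. The claim follows from $\frac34\le1-\delta$.

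For $g$, put $p_x=P_{SX}(\cdot,x)$ and $u=p_1+p_2+p_3$. If $u$ has a zero coordinate, both sides vanish. Otherwise let $q_x(s)=p_x(s)/u(s)$, so that $q_1+q_2+q_3=\one$. Write $J_f(v_1,\dots,v_k)=f(\sum_iv_i)-\sum_if(v_i)$. Lemma \ref{conc} gives $0\le2J_G\le J_g\le4J_G$. Direct substitution shows that
$$g(S|Y)-g(S|Z)=\frac14\sum_{x<x'}J_g(p_x,p_{x'})-\delta\Psi,\qquad
\Psi=J_g(p_1,p_2,p_3)-J_g(\lambda_1p_1,\lambda_2p_2,\lambda_3p_3).$$
Define
$$A_x=G(\one-q_x),\quad A=\sum_xA_x,\quad\Gamma=\sum_xG(q_x),\quad N=A-2\Gamma=\sum_{x<x'}J_G(q_x,q_{x'}).$$
Since $G$ is multiplicative under coordinatewise products,
$$g(S|Y)-g(S|Z)\ge\tfrac12G(u)N-\delta\Psi,\qquad \Psi\le J_g(p_1,p_2,p_3)\le4G(u)(1-\Gamma).$$
As $4\cdot36^6\,\delta<\frac12$, it suffices to prove $\Psi\le4\cdot36^6\,G(u)N$. Three cases cover all possibilities.

\emph{Case 1: $\Gamma>\frac1{12}$.} Some $x_0$ has $G(q_{x_0})>\frac1{36}$, so every coordinate of $q_{x_0}$ exceeds $\tau=36^{-3}$. For $x\ne x_0$, let $w_x=q_x/q_{x_0}$ coordinatewise, and let $\bar w_x$ be the arithmetic mean of its coordinates. Expanding the cubes and applying the AM--GM inequality to the terms of degree two gives
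$$G(\one+w_x)^3-(1+G(w_x))^3\ge3\big(\bar w_x-G(w_x)\big).$$
Because $1+G(w_x)\le G(\one+w_x)\le1/\tau$, it follows that
$$J_G(q_{x_0},q_x)=G(q_{x_0})\big[G(\one+w_x)-1-G(w_x)\big]\ge\tau^2G(q_{x_0})\big(\bar w_x-G(w_x)\big).$$
By AM--GM again, $1=G(q_{x_0})\,G(\one+\sum_{x\ne x_0}w_x)\le G(q_{x_0})(1+\sum_{x\ne x_0}\bar w_x)$. Hence
$$1-\Gamma\le G(q_{x_0})\sum_{x\ne x_0}\big(\bar w_x-G(w_x)\big)\le\tau^{-2}N=36^6N.$$

\emph{Case 2: $\Gamma\le\frac1{12}$ and $A>\frac14$.} Then $N>\frac1{12}$, so $\Psi\le48\,G(u)N$.

\emph{Case 3: $A\le\frac14$.} For each $x$ there is a symbol $s_x$ with $e_x:=1-q_x(s_x)\le A_x\le\frac14$. The three symbols $s_x$ are distinct, because $\sum_xq_x=\one$. For $x'\ne x$ we have $q_x(s_{x'})\le e_{x'}\le\frac14$. Thus $A_x^3\ge\frac9{16}e_x$, and so $e_x\le2A_x^3$. If $x',x''$ are the other two inputs, then
$$G(q_x)\le(e_{x'}e_{x''})^{1/3}\le2A_{x'}A_{x''}.$$
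Therefore $\Gamma\le\frac23A^2\le A/6$ and $N\ge\frac23A$.

Let $u'(s_x)=\lambda_xu(s_x)$. The invariance of $g$ gives $g(u')=g(u)$. Also $\sum_x\lambda_xp_x\ge(1-A)u'$ coordinatewise. By monotonicity,
$$\Psi=g(u)-g\Big(\sum_x\lambda_xp_x\Big)+\sum_x(\lambda_x-1)g(p_x)\le3G(u)(A+\Gamma)\le6\,G(u)N.$$
This completes the third case.
\end{proof}

\subsubsection{Two distortion measures}
Let $S$ be uniform on $\{1,2,3\}$. Let $d_e(s,a)=3\cdot\one\{s=a\}$ for $a\in\{1,2,3\}$, so that $r_e(v)=3\min_sv(s)$. For $\theta\ge1$, put $\eta=\theta^{-36}$. Let $d_b$ have five reconstruction symbols, with loss vectors
$$(1,1,1),\qquad(1-2\kappa)(\theta,\theta^{-1},1),\qquad\text{and the three permutations of }(\eta,\eta,\eta^{-2}).$$

\emph{Suppose that $\theta=2^k$ for an integer $k\ge11$.} Use the code of length $k$ with $X_1=\dots=X_k=S_1$. On each of $S_2,\dots,S_k$, the eavesdropper's risk is $1$ and the receiver's is at most $1$. On $S_1$, the eavesdropper's risk is $\delta^k$.

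If all $k$ outputs of the receiver are erased, he uses the second loss vector. Given $S_1=s$, this has probability $(\delta\lambda_s)^k$, so it contributes $(1-2\kappa)\delta^k$ to his risk. Otherwise he can exclude a symbol, and he loses only $\eta=2^{-k}\delta^k$. Since $2^{-k}<2\kappa$, this code has
\begin{equation}\label{yes}
\Delta_b<\Delta_e\le1.
\end{equation}

\emph{Suppose that $\theta=2^{k+1/4}$ for an integer $k\ge0$.} We claim that $r_e\le g\le r_b$. The first inequality follows from monotonicity and $g(\one)=3$. For the second, four of the loss vectors $\ell$ have coordinate product one, and for them AM--GM gives $\langle\ell,v\rangle\ge3G(v)\ge g(v)$.

At $v^*=(\theta^{-1},\theta,1)$ the cosine in \eqref{gdef} equals $-1$, so its gradient vanishes. Hence $\nabla g(v^*)=(1-2\kappa)(\theta,\theta^{-1},1)$, which is the remaining loss vector. Concavity and homogeneity give $g(v)\le\langle\nabla g(v^*),v\rangle$, and the claim follows. By Lemmas \ref{tens} and \ref{key},
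\begin{equation}\label{no}
r_e(S|Z^nW)\le r_b(S|Y^nW)\quad\text{whenever }(S,W)-X^n-(Y^n,Z^n).
\end{equation}

\subsubsection{A common distortion measure}
Enlarge the source to $(S,K)$, where $K$ is an independent uniform bit. Enlarge the channel input to $(X,L)$, where the bit $L$ is delivered noiselessly to the legitimate receiver only. For $M\ge8$, define $d=d_{\theta,M}$ on two kinds of reconstruction symbols:
\begin{align*}
d\big((s,k),(a,\hat k)\big)&=d_b(s,a)+2M\cdot\one\{k\ne\hat k\},&&\hat k\in\{0,1\},\\
d\big((s,k),(a',f)\big)&=1+d_e(s,a')+M\cdot\one\{k\ne f(s)\},&&f:\{1,2,3\}\to\{0,1\}.
\end{align*}
There are $10+24=34$ such symbols. Let $\Theta$ be the set of $\theta\ge1$ with the following property: there is $\gamma>0$ such that, for every $M\ge8$, some pair achievable under $d_{\theta,M}$ satisfies
$$D_b\le1,\qquad D_e\ge D_b+1+M/2+\gamma.$$
The entries of $d_{\theta,M}$ are rational functions of $(\theta,M)$. A finite-letter formula for the set in Theorem \ref{nof} would therefore give one for $\Theta$. By Lemma \ref{omin}, it suffices to show that $2^k\in\Theta$ and $2^{k+1/4}\notin\Theta$ for all integers $k\ge11$.

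Let $\theta=2^k$. Use the code in \eqref{yes} and send $L_t=K_t$. With symbols of the first kind, the receiver attains the distortion $\Delta_b$ of \eqref{yes}. The bit $K_t$ is independent of the pair formed by $S_t$ and the eavesdropper's observation. Given that observation, a symbol of the first kind costs her at least $M$. A symbol of the second kind costs $1+M/2$ plus its expected $d_e$-loss, a total of at most $M$. Her distortion is thus $1+M/2+\Delta_e$, and $\theta\in\Theta$ by \eqref{yes}.

Now let $\theta=2^{k+1/4}$, and suppose that $\theta\in\Theta$. For every $M\ge8$ there is then a code whose distortions under $d$ satisfy
\begin{equation}\label{supp}
\Delta_b\le2,\qquad\Delta_e\ge\Delta_b+1+M/2+\gamma/2.
\end{equation}
Put $W_t=(S^{t-1},K^{t-1})$, and write $\avg$ for the average over $t$. Each reconstruction symbol gives a guess of $K_t$, namely $\hat k$ or $f(S_t)$, and a wrong guess costs at least $M$. It also gives a symbol whose $d_b$-loss is at most its $d$-loss, namely $a$ or the symbol with loss vector $(1,1,1)$. Hence
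\begin{equation}\label{bob}
\avg\mu(K_t|Y^nL^nS_tW_t)\le2/M,\qquad\avg r_b(S_t|Y^nL^nW_t)\le\Delta_b.
\end{equation}
By using symbols of the second kind, the eavesdropper ensures that
\begin{equation}\label{eve}
\Delta_e\le1+\avg r_e(S_t|Z^nW_t)+M\avg\mu(K_t|Z^nS_tW_t).
\end{equation}
The middle term is at most $1$, so \eqref{supp} gives $\avg\mu(K_t|Z^nS_tW_t)\ge\frac12-\frac1M$. Since $h(x)\ge2x$ on $[0,\frac12]$,
$$\avg H(K_t|Z^nS_tW_t)\ge1-2/M.$$
Lemmas \ref{tens} and \ref{key} allow $Y^n$ to be replaced by $Z^n$ in the first bound of \eqref{bob}. Fano's inequality then gives
$$\avg H(K_t|Z^nL^nS_tW_t)\le h(2/M).$$
By the chain rule, $\avg I(S_tK_t;L^n|Z^nW_t)\le H(L^n)/n\le1$. Subtracting $\avg I(K_t;L^n|Z^nS_tW_t)$ leaves
$$\avg I(S_t;L^n|Z^nW_t)\le\zeta_M:=2/M+h(2/M).$$
Pinsker's inequality, Jensen's inequality, \eqref{no} and \eqref{bob} now yield
$$\avg r_e(S_t|Z^nW_t)\le\avg r_e(S_t|Z^nL^nW_t)+3\sqrt{\zeta_M}\le\Delta_b+3\sqrt{\zeta_M}.$$
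The last term of \eqref{eve} is at most $M/2$. So $\Delta_e\le\Delta_b+1+M/2+3\sqrt{\zeta_M}$, which contradicts \eqref{supp} for large $M$. \qed

\section{Binary Example}\label{ex}
We return to the example of \cite{sscp,scp}, now allowing loss at the legitimate receiver. The source is $\mathrm{Bern}(p)$ with $0<p\le\frac12$, and both distortions are Hamming, with risk $\mu$. The input is binary, $Y=X$, and $Z$ is the output of a binary symmetric channel with crossover probability $p_2\in(0,\frac12)$. For $0\le D_b<D_e$, put
$$\varphi(D_b,D_e)=2D_e\Big[1-h\Big(\frac{D_b}{2D_e}\Big)\Big].$$

\begin{cor}\label{binary}
A nonnegative pair $(D_b,D_e)$ is achievable if and only if $D_e\le p$ and either $D_e\le D_b$ or $\varphi(D_b,D_e)\le h(p_2)$. If $h(p_2)/2<p<\frac12$ and $D^*\in(0,p)$ solves $\varphi(D^*,p)=h(p_2)$, then the achievable pair $(D^*,p)$ lies outside the closure of the region of Scheme II.
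\end{cor}

For the value $p_2=0.3$ used in \cite{scp}, the second statement covers $0.441\le p<0.5$.

\begin{proof}
\emph{The region.} In Theorem \ref{deg}, a uniform input maximizes the right sides of \eqref{d1} and \eqref{d2}, which become $1$ and $h(p_2)$. The first constraint is then vacuous, and $D_e\le p$ is clearly necessary.

For achievability, let $\Pbb(S=1|U)$ equal $0,\frac12,1$ with probabilities $1-p-D_e,\,2D_e,\,p-D_e$. If $D_e\le D_b$, take $V=U$. Otherwise, on the middle value of $U$, let $V$ also contain $S$ flipped with probability $D_b/(2D_e)$. Then $I(S;V|U)=\varphi(D_b,D_e)$.

For the converse, let $W$ be any function of any $\bar V$, with $a=\mu(S|W)>b=\mu(S|\bar V)$. We show that
\begin{equation}\label{phi}
I(S;\bar V|W)\ge\varphi(b,a),\quad\text{with equality only if }\Pbb(S=1|W)\in\{0,\tfrac12,1\}.
\end{equation}
This suffices, because $\varphi$ decreases in its first argument and increases in its second.

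For each $w$, fix an optimal guess of $S$. Mark every value of $\bar V$ at which this guess has posterior probability below $\frac12$. Mark the other values at random, with a probability chosen so that $S$ is uniform given $w$ and a mark. Let $J$ be the indicator of a mark and $\nu=\Pbb(J=1)$. Then $\nu\le2a$, with equality only if the guess is always right when $J=0$.

The guess remains optimal given $\bar V$ when $J=0$. So the least error probability given $\bar V$, conditioned on $J=1$, is $\frac12-(a-b)/\nu$. By Fano's inequality,
$$I(S;\bar V|W)\ge I(S;J|W)+\nu\Big[1-h\Big(\frac12-\frac{a-b}{\nu}\Big)\Big].$$
The last term strictly decreases in $\nu$, because $1-h(\frac12-x)$ is strictly convex and vanishes at $0$. At $\nu=2a$ it equals $\varphi(b,a)$. Equality in \eqref{phi} thus requires $\nu=2a$ and $I(S;J|W)=0$, which gives the stated posteriors.

\emph{Suboptimality of Scheme II.} On this channel, the parameters of Theorem \ref{old} satisfy $0\le\beta\le\alpha\le1$ and
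\begin{align}
\beta I(S;U|Z)&\le I(U;X|Z),\label{e1}\\
\alpha I(S;V|UZ)&\le\big[I(V;X|UZ)-[I(S;U)-I(U;X)]^+\big]^+\le I(V;X|UZ).\label{e2}
\end{align}
These conditions and the two distortion constraints are closed, and the alphabets can be bounded. If $(D^*,p)$ were in the closure, some $(U,V,X,\alpha,\beta)$ would therefore satisfy all of them at $(D^*,p)$.

With $U',V'$ as in the proof of Corollary \ref{contain}, put $W=(U',Z)$ and $\bar V=(V',X,Z)$. Then $\mu(S|W)=p$ and $\mu(S|\bar V)\le D^*$. By \eqref{phi}, \eqref{spend}, \eqref{e1} and \eqref{e2},
$$h(p_2)\le I(S;\bar V|W)=\beta I(S;U|Z)+\alpha I(S;V|UZ)+I(S;X|VZ)\le I(SV;X|Z)\le h(p_2).$$
So equality holds throughout \eqref{phi}, \eqref{e1} and \eqref{e2}. As $\mu(S|W)=p$, guessing $0$ is always optimal, and hence $\Pbb(S=1|W)\in\{0,\frac12\}$.

Let $A\in\{\varnothing,U,V\}$ have positive weight in \eqref{oldde}. All transition probabilities to $Z$ are positive, so $\Pbb(S=1|A,Z=z)$ vanishes for one $z$ exactly when it vanishes for both. Thus $I(S;Z|A)=0$. Also $I(S;A)>0$, since $p\notin\{0,\frac12\}$. In particular $\beta=0$, and equality in \eqref{e1} gives $I(U;X|Z)=0$. Then $P(u|x)=P(u|z)$ for every $z$ and every $x$ of positive probability, so $U$ is independent of $X$.

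If $\alpha>0$, then $I(S;U)>0=I(U;X)$, and equality in \eqref{e2} forces $I(V;X|UZ)=0$. The same is immediate if $\alpha=0$. So $I(V;X|Z)=0$, and $V$ too is independent of $X$. Next, $I(S;Z|V)=0$. For $\alpha<1$ this was shown above. For $\alpha=1$ it follows from $I(S;Z|U)=0$ and $I(S;V|UZ)=0$.

Therefore $(S,V)$ is independent of $Z$. The transition matrix from $X$ to $Z$ is invertible, so $(S,V)$ is independent of $X$. This contradicts $I(SV;X|Z)=h(p_2)>0$.
\end{proof}

\section{Conclusion}
Sequential binning strictly improves superposition hybrid coding under causal disclosure. It attains the whole lossy region on products of a degraded and a reversely degraded channel. On general channels, the useful length of a repetition code can depend on the distortion measure in a way that no formula with bounded auxiliary alphabets can follow. This does not exclude formulas with unbounded alphabets, and it does not decide whether the region can be approximated by an algorithm. Which other channels have a single-letter lossy region also remains open.

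\end{document}
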